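\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pt}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tsv}{t_{\mathrm{s}}}
\newcommand{\ttn}{t_{\mathrm{turn}}}
\newcommand{\lidarp}{\textsc{liDARP}}
\newcommand{\darp}{\textsc{DARP}}
\newcommand{\NP}{\textsf{NP}}

\begin{document}
\title{An Approximation Scheme for the Line-Based Dial-a-Ride Problem with a Fixed Number of Stops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Approximation Scheme for the liDARP with a Fixed Number of Stops}
\institute{}
\maketitle

\begin{abstract}
In the \emph{line-based Dial-a-Ride Problem} (\lidarp), shared vehicles serve as many passengers as possible along a sequence of stops and may turn only when empty. Lauerbach, Reiter, and Schmidt showed that time windows make the problem strongly \NP-hard, and solved it when the number of stops, the capacity, the fleet size, and the time horizon are all bounded.
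We show that the first of these four bounds suffices for approximation: for every fixed number of stops, the \lidarp{} has a deterministic polynomial-time approximation scheme. We use their model, with one seat and one time window per request, and assume the triangle inequality. Fleet size, capacity, distances, time windows, service promise, service time, and turn time are part of the input, and no constraint is relaxed. If the capacity is also fixed, the result extends to the Dial-a-Ride Problem without the line restriction.
In contrast, the \lidarp{} is \NP-hard to solve exactly for three stops, and has no approximation scheme for an unbounded number of stops unless $\mathsf{P}=\mathsf{NP}$.
\end{abstract}

\section{Introduction}
Line-based ridepooling keeps the stops of a bus line but replaces its timetable by tours tailored to individual bookings. The resulting planning problem is the \emph{line-based Dial-a-Ride Problem} (\lidarp) of Reiter, Schmidt, and Stiglmayr~\cite{rss}. The line is a fixed piece of infrastructure, whereas demand, fleet, and planning horizon grow with the service. This raises a basic question: does a fixed line make ridepooling computationally tractable?

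Lauerbach, Reiter, and Schmidt~\cite{lrs} gave an exact algorithm parameterized by the number of stops, the capacity, the number of vehicles, and the time horizon. Together, these four parameters bound the number of passengers that can be served. They asked whether fewer parameters suffice, for instance the capacity and the number of stops.

With time windows, exact optimization is hard even when these two parameters are constant. However, we show that fixing the number of stops alone allows us to serve a $(1-\eps)$-fraction of the optimal number of passengers in polynomial time, for every fixed $\eps>0$. The solution uses no additional vehicles, seats, or speed, and keeps every time window and ride time limit.

We define the problem in Section~\ref{sec:problem}, review earlier work in Section~\ref{sec:related}, and outline our results in Section~\ref{sec:contribution}. Section~\ref{sec:simplify} brings solutions into a normal form. Section~\ref{sec:dp} gives a dynamic program for solutions of bounded width, and Section~\ref{sec:width} shows that such solutions are almost optimal. Hardness results and open problems follow in Sections~\ref{sec:hard} and~\ref{sec:conclusion}. The two lemmas marked ``$\star$'' are proved in the appendix.

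\section{Problem Definition}\label{sec:problem}
We follow the model of~\cite{lrs}. A \emph{line} is a sequence of $h$ \emph{stops}, operated by $k$ vehicles of \emph{capacity}~$c$. The \emph{distance} $t_{i,j}$ between distinct stops is a positive integer, and $t_{i,i}=0$. As in~\cite{rss}, distances obey the triangle inequality. They need not be additive along the line, so \emph{shortcuts} are allowed. The \emph{service time}~$\tsv$ and the \emph{turn time}~$\ttn$ are nonnegative integers.

Each of the $n$ \emph{requests} $p=([o_p,d_p],[e_p,l_p])$ asks for one seat from stop~$o_p$ to stop $d_p\ne o_p$ within the \emph{time window} $[e_p,l_p]$. Its \emph{type} is the pair $\rho=(o_p,d_p)$. The \emph{service promise} $\alpha\in[1,\infty]$ limits ride times. If the pick-up of~$p$ begins at time~$u$ and its drop-off begins at time~$v$, we require
\[
 [u,v]\subseteq[e_p,l_p]\qquad\text{and}\qquad v-u\le\Delta_\rho:=\lfloor \tsv+\alpha\, t_{o_p,d_p}\rfloor .
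\]

A \emph{position} is a stop together with a direction. For positions $s,s'$ at stops $i,j$, let $\gamma(s,s')$ be $\tsv+t_{i,j}$ plus $\ttn$ for each turn needed to get from $s$ to~$s'$. One turn is needed if the directions differ, two if they agree and $s'$ lies behind~$s$, and none otherwise. Thus $\gamma$ obeys the triangle inequality.

A \emph{waypoint} is a pick-up or drop-off. Its position consists of its stop and the direction of its request. A \emph{tour} is a sequence of timestamped waypoints that serves its requests as required above, has at most $c$ passengers on board, and leaves time at least~$\gamma$ between consecutive waypoints. By \emph{directionality}, it may turn only when empty. The turns cut a tour into \emph{subtours}. Tours may start and end anywhere. The \lidarp{} asks for at most $k$ tours that serve as many requests as possible, each at most once. We denote the optimum by~$\OPT$. The \darp{} is the same problem without directionality and turn times.

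\paragraph{Conventions.}
Timestamps are integers, numbers are encoded in binary, and $k,c\le n$. Until Section~\ref{sec:hard}, we fix $h$ and $\eps\le 1/16$, where $1/\eps$ is a power of two. A quantity is \emph{bounded} if it is at most a computable function of $h$ and~$\eps$. The notation $O(\eps)$ hides absolute constants only.

\section{Related Work}\label{sec:related}
Reiter et al.~\cite{rss} compare mixed-integer formulations of the \lidarp. Lauerbach et al.~\cite{lrs} show that it is solvable in linear time without time windows and strongly \NP-hard with them. For horizon~$t$, their exact algorithm takes time $O^*((h^2t^3ck)^{2tck})$. We are not aware of a published approximation guarantee for the \lidarp{} with time windows.

The closest approximation results concern \emph{throughput maximization}, where as many jobs as possible are to be run within their time windows on $k$ machines. This corresponds to the special case in which $c=1$ and all requests start at the first stop, see Theorem~\ref{thm:three}. Elffers and de Weerdt~\cite{edw} prove \NP-hardness for two job lengths. Hyatt-Denesik, Rahgoshay, and Salavatipour~\cite{hrs} give a polynomial-time approximation scheme (PTAS) for fixed numbers of machines and job lengths. Im, Li, and Moseley~\cite{ilm} obtain a ratio that tends to~$1$ as $k$ grows. See~\cite{agtw} for recent progress on arbitrary job lengths.

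Ye, Chen, and Chen~\cite{ycc} study Dial-a-Ride with one unit-capacity vehicle, arbitrarily many locations, and a common deadline. They give a constant-factor approximation and rule out a PTAS unless $\mathsf{P}=\mathsf{NP}$. None of these approximation results, which are listed in Table~\ref{tab:known}, involves pooling. Approximation algorithms for larger capacities mostly minimize distance in the absence of time windows, see~\cite{ghnr,zx}.

\begin{table}[htb]
\centering
\caption{Known results for maximizing the number of served requests.}\label{tab:known}
\begin{tabular}{c@{\quad}c@{\quad}c@{\quad}c@{\quad}c@{\quad}c}
\toprule
\#Stops & \#Veh. & Cap. & Restriction & Guarantee & Ref.\\
\midrule
fixed & fixed & fixed & fixed horizon & exact & \cite{lrs}\\
fixed & fixed & 1 & common origin & $1-\eps$ & \cite{hrs}\\
any & any & 1 & common origin & $1-O(\sqrt{(\log k)/k})-\eps$ & \cite{ilm}\\
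any & 1 & 1 & common deadline only & $1-e^{-1/2}-\eps$ & \cite{ycc}\\
\bottomrule
\end{tabular}
\end{table}

Our proof adapts several known ideas. Shifting items along a sorted order is the linear grouping of~\cite{fl}. It is applied at recursively chosen cuts in~\cite{bces} and to both ends of intervals in~\cite{bkkrt}. Shrinking windows and restricting to polynomially many times also underlie~\cite{hrs}. We further use shifted grids~\cite{hm}, the choice of two consecutive partitions in a chain of refinements~\cite{afks}, and the halving of inherited boundary information known from tree decompositions~\cite{rs}.

\section{Our Contribution}\label{sec:contribution}
Our results are summarized in Table~\ref{tab:new}. The main one is Theorem~\ref{thm:main}, in which only $h$ and $\eps$ are fixed. The exponent of its running time is very large, so it is a complexity result rather than a practical method.

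\begin{table}[htb]
\centering
\caption{Results of this paper, all with time windows. The two schemes allow shortcuts, a service promise, and service times, and the first also allows turn times.}\label{tab:new}
\begin{tabular}{c@{\quad}c@{\quad}c@{\quad}c@{\quad}c@{\quad}c}
\toprule
Problem & \#Stops & \#Veh. & Cap. & Complexity & Ref.\\
\midrule
\lidarp & fixed & any & any & PTAS & Thm.~\ref{thm:main}\\
\darp & fixed & any & fixed & PTAS & Cor.~\ref{cor:darp}\\
\lidarp & 3 & 1 & 1 & \NP-hard & Thm.~\ref{thm:three}\\
\lidarp & any & 1 & any & no PTAS unless $\mathsf{P}=\mathsf{NP}$ & Thm.~\ref{thm:apx}\\
\bottomrule
\end{tabular}
\end{table}

A dynamic program over time faces unboundedly many vehicles that are under way at once, each with its own passengers. Their times cannot be rounded, since windows may have no slack. We overcome this with two tools. First, we \emph{fold} the time axis so that the departure and arrival of almost every drive coincide. Cutting the folded axis then separates a subtour only where it has time to spare. Second, we \emph{recombine} the parts of the separated subtours, and separately their passengers, until boundedly many time points certify all constraints across the cut.

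\section{Simplifying Solutions}\label{sec:simplify}
In this section, we replace subtours by objects of bounded size, and show how to describe the state of the fleet by boundedly many numbers.

A \emph{unit} is either $1$ or a power of two that is at least $1/\eps$. A \emph{group} of unit~$b$ consists of $b$ seats for requests of one type. A \emph{shape} of unit~$b$ is a sequence of \emph{blocks}: each of its groups has a boarding block at its origin and a later alighting block at its destination. No turn is needed between the blocks, and at most $\lfloor c/b\rfloor$ groups are on board at once.

Each block has two \emph{points}, which delimit its waypoints. We number the points of a shape $1,\dots,q$. The \emph{gap} $g_i$ between points $i$ and $i+1$ is $(b-1)\tsv$ within a block, and $\gamma(s,s')$ between blocks at positions $s$ and~$s'$. Positive gaps within blocks are \emph{soft}, and all other gaps are \emph{rigid}. Rigid gaps take at most $4h^2+1$ values. The \emph{ends} of a group are the first point of its boarding block and the last point of its alighting block.

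A \emph{trip} is a shape together with times $x_1,\dots,x_q$ such that
\begin{align}
 x_{i+1}-x_i&\ge g_i &&\text{for all } i<q,\label{eq:gap}\\
 x_j-x_i&\le\Delta_\rho &&\text{for each group of type $\rho$ with ends } i<j.\label{eq:ride}
\end{align}
The interval $[x_i,x_j]$ in \eqref{eq:ride} is the \emph{ride} of the group. The \emph{span} $[x_1,x_q]$ of a trip has positive length. A trip is \emph{padded} if $b=1$ or each block lasts at least $((1+\eps)b-1)\tsv$. A \emph{plan} is a multiset of trips in which some seats are occupied by distinct requests, each of the right type and with the ride inside its window.

A plan is \emph{$k$-drivable} if ends of trips can be matched to starts of trips, leaving at most $k$ starts unmatched. Here an end at position~$s$ and time~$x$ may be matched to a start at position~$s'$ and time $x'\ge x+\gamma(s,s')$. Such a matching chains the trips into at most $k$ sequences. Omitting the waypoints of empty seats turns these into tours. Note that drivability depends only on the multisets of starts and ends. By \eqref{eq:gap} and the triangle inequality, it is preserved when a trip is deleted.

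We first use directionality to obtain trips of bounded size, regardless of the capacity.

\begin{lemma}[$\star$]\label{lem:normal}
For some bounded $Q$, there is a $k$-drivable plan of padded trips with at most $Q$ points each, in which all seats are occupied and at least $(1-O(\eps))\OPT$ requests are served.
\end{lemma}

From now on, shapes have at most $Q$ points. Thus there are boundedly many shapes per unit. A few spare vehicles allow us to limit the number of units that occur simultaneously. We will remove these vehicles at the very end.

\begin{lemma}[$\star$]\label{lem:tame}
One can compute in polynomial time a set $\T$ of integers, containing all finite endpoints of time windows, for which the following holds. There is a $\lfloor(1+\eps)k\rfloor$-drivable plan of padded trips with times in~$\T$, in which all seats are occupied and at least $(1-O(\eps))\OPT$ requests are served. For each $t\in\R$, the trips whose span contains~$t$ have boundedly many different units.
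\end{lemma}

We replace every $l_p=\infty$ by $\max\T$ and consider only plans with times in~$\T$.

To describe empty vehicles, we keep two \emph{pools} $\mathrm{done}(s)$ and $\mathrm{ready}(s)$ for each position~$s$. A trip starting at~$s$ takes a vehicle from $\mathrm{ready}(s)$, and a trip ending at~$s$ adds one to $\mathrm{done}(s)$. A \emph{convoy} takes some vehicles from $\mathrm{done}(s)$ at a time $t\in\T$ and adds them to $\mathrm{ready}(s')$ at the first time of~$\T$ that is at least $t+\gamma(s,s')$. At each time, first trips end, then convoys leave, then convoys arrive, and finally trips start.

A \emph{fleet schedule} for a plan consists of initial pool sizes and convoys such that no pool ever becomes negative. If the pools initially hold $k'$ vehicles, then following individual vehicles shows that the plan is $k'$-drivable. Conversely, few convoys suffice.

\begin{lemma}\label{lem:convoy}
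Every $k'$-drivable plan has a fleet schedule with at most $(1+\eps)k'$ vehicles in which at most $12h^2/\eps$ convoys are under way at once.
\end{lemma}
\begin{proof}
Put one vehicle into the appropriate ready pool for each unmatched start. For each matched end, let a convoy of one vehicle leave immediately. This is a fleet schedule.

Let $m=\lfloor\eps k'/(4h^2)\rfloor+1$. For each pair $(s,s')$, sort its convoys by departure time and merge them in batches of~$m$, each leaving at the earliest time in the batch. Arrivals only become earlier. At any time, at most $m-1$ vehicles per pair have left ahead of schedule, so it suffices to add $m-1$ vehicles to $\mathrm{done}(s)$ for each~$s'$. This adds at most $\eps k'$ vehicles. All convoys but one per pair have $m$ vehicles, so at most $2k'/m+4h^2\le12h^2/\eps$ are under way at once.\qed
\end{proof}

A \emph{fleet state} lists the pool sizes and at most $12h^2/\eps$ convoys under way, with all sizes at most~$2n$. There are polynomially many fleet states.

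\section{A Dynamic Program}\label{sec:dp}
We now describe plans by rules that produce and consume tokens. This separates the feasibility of a solution from the dynamic program that finds it.

A \emph{piece} of a trip is a run of consecutive points together with their times. Its shape is the shape of the trip together with the range of indices. A group is \emph{inner} to the piece if both its ends belong to the piece. A \emph{box} $X$ specifies for each point~$i$ of a piece an interval $[x_i^-,x_i^+]$ with endpoints in~$\T$. We use four sorts of \emph{tokens}:
\begin{itemize}
\item a \emph{ticket} $(\rho,I)$, where $\rho$ is a type and $I$ is an interval with endpoints in~$\T$;
\item a \emph{piece token} $(\sigma,X)$, which stands for a piece of shape~$\sigma$ inside the box~$X$;
\item a \emph{start} or \emph{end token}, which specifies a position and a time in~$\T$;
\item a \emph{state token}, which specifies a fleet state and one of the $|\T|+1$ cuts before, between, or after the elements of~$\T$.
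\end{itemize}
The \emph{rules} are as follows.
\begin{description}
\item[Request.] For a request $p$ of type $\rho$, produce a ticket $(\rho,I)$ with $I\subseteq[e_p,l_p]$.
\item[Blank.] Produce any ticket. It will stand for an empty seat.
\item[Shrink.] Consume a ticket $(\rho,I)$ and produce $(\rho,I')$ with $I'\subseteq I$.
\item[Point.] Produce a token for a one-point piece with box $[t,t]$. If the point is the first or last point of its trip, consume the corresponding start or end token.
\item[Join.] Consume tokens $(\sigma_1,X_1),\dots,(\sigma_m,X_m)$ for $m\ge1$ consecutive parts that make up a shape~$\sigma$, and produce $(\sigma,X)$ with $X\supseteq X_1\times\dots\times X_m$. The consumed boxes must satisfy $x_i^++g_i\le x_{i+1}^-$ whenever $i$ and $i+1$ lie in different parts. For each group of type~$\rho$ and unit~$b$ whose ends $i<j$ lie in different parts, they must satisfy $x_j^+-x_i^-\le\Delta_\rho$, and the rule also consumes $b$ tickets $(\rho,[x_i^-,x_j^+])$.
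\item[Finish.] Consume a piece token for a whole trip.
\item[Step.] For $t\in\T$, consume a state token for the cut before~$t$. Produce one for the cut after~$t$, as well as at most $n$ start and $n$ end tokens for time~$t$. These starts and ends, with suitable convoy departures, must lead from the first state to the second without a pool becoming negative.
\end{description}
There are polynomially many kinds of tokens and rules, and they can be listed in polynomial time.

A \emph{derivation} is a multiset of rules with at most one Request per request and exactly one Step per $t\in\T$. Every kind of token must be produced as often as it is consumed, except for the first and last state tokens. The first state has no convoys, and its pools hold the \emph{vehicles} of the derivation. The \emph{value} of a derivation is its number of Request rules.

\begin{lemma}\label{lem:sound}
A derivation with $k'$ vehicles and value $V$ can be turned in polynomial time into a $k'$-drivable plan that serves $V$ requests.
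\end{lemma}
\begin{proof}
Match the producers and consumers of each kind of token arbitrarily. Shrinks and one-part Joins have one input and one output and may form isolated cycles, which we discard. All other Joins increase the number of points. Hence the Points and the remaining Joins form trees rooted at the Finish rules.

The leaves of such a tree assign times to all points of a shape, and these times lie in all boxes of the tree. Each gap and each group has its two ends first brought together by one Join, which guarantees \eqref{eq:gap} or~\eqref{eq:ride}. Thus the tree describes a trip. The ticket of a Request passes through Shrinks to a Join, where it obtains a seat whose ride lies in the request's window. Finally, the Steps form a fleet schedule for exactly the starts and ends of these trips.\qed
\end{proof}

A \emph{decomposition} of a derivation is a rooted tree whose nodes carry nonempty \emph{regions} $R\subseteq\T$. The root has region~$\T$, and the region of an inner node is partitioned among its two or more children. Each rule of the derivation is placed at a node. The Step for~$t$ is placed at the leaf containing~$t$. A Request for~$p$ is placed at the lowest node whose region contains both $e_p$ and~$l_p$; we say that this node \emph{owns}~$p$.

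The derivation has \emph{width} at most~$K$ if it has a decomposition in which
\begin{enumerate}
\item each region consists of at most $K$ runs of consecutive elements of~$\T$, each node has at most $K$ children, and each leaf region has at most $K$ elements;
\item apart from Requests, each node has at most $K$ distinct rules, each at most $Kn$ times;
\item the net production of each subtree is nonzero for at most $K$ kinds of tokens, and is at most $Kn$ in absolute value for each kind.
\end{enumerate}

\begin{lemma}\label{lem:dp}
For fixed $K$ and given $k'\le 2n$, a derivation of maximum value among those with width at most~$K$ and at most $k'$ vehicles can be found in polynomial time.
\end{lemma}
\begin{proof}
There are polynomially many admissible regions~$R$ and net productions~$\beta$. Let $f(R,\beta)$ be the maximum number of Requests in an admissible subtree with root region~$R$ and net production~$\beta$. We compute $f$ in order of increasing~$|R|$.

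Enumerate the partition of $R$ into children, or declare $R$ a leaf. Also enumerate the net productions of the children and the non-Request rules at the node, subject to the conditions above. These are polynomially many choices. What remains of~$\beta$ must be a multiset of tickets produced by distinct requests that the node owns, which we test by bipartite matching. The value of the choice is the number of these tickets plus the entries of the children.

At the root, we maximize over all $\beta$ that only consume a first state with at most $k'$ vehicles and no convoys, and only produce a last state.\qed
\end{proof}

\section{Near-Optimal Solutions of Bounded Width}\label{sec:width}
In this section, we show that bounded width costs only an $O(\eps)$-fraction of the passengers. The constructions are used in the analysis only. We begin with the folding of the time axis.

\begin{lemma}\label{lem:fold}
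For all $r\in\mathbb{N}_0$ and $\delta>0$, there is a computable $C$ such that for all $a_1,\dots,a_r\in\R$ there is a random map $\varphi\colon\R\to\R$ with the following properties.
\begin{enumerate}
\item The preimage of a point has at most $C$ elements, and the preimage of an interval is a union of at most $C$ intervals.
\item For all $x$ and $i$, we have $\Pr[\varphi(x+a_i)\ne\varphi(x)]\le r\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on~$r$. If no $a_i$ is nonzero, take the identity. Otherwise, assume that $|a_1|$ is largest, and let $M=\lceil2/\delta\rceil$. By Dirichlet's theorem on simultaneous approximation, there is an integer $1\le m\le M^r$ such that every $ma_i/|a_1|$ is within $1/M$ of an integer. Put $\lambda=|a_1|/m$. Then $a_i$ is an integer multiple of~$\lambda$ plus a remainder $a_i'$, where $|a_i'|\le\lambda/M$ and $a_1'=0$.

Let $\ell=Mm\lambda=M|a_1|$, draw $\xi$ uniformly from $[0,\ell)$, and define
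\[
 \psi(x)=\lambda\lfloor(x+\xi)/\ell\rfloor+\bigl((x+\xi)\bmod\lambda\bigr).
\]
The map $\psi$ cuts $\R$ into periods of length~$\ell$ and maps them, in order and $Mm$-to-one, onto consecutive intervals of length~$\lambda$. The preimage of an interval consists of consecutive full periods and at most $Mm$ intervals in each of two further periods. It is thus a union of at most $2Mm+1$ intervals.

The numbers $x$ and $x+a_i$ lie in different periods with probability at most $1/M$. Also, $((x+\xi)\bmod\lambda)+a_i'$ lies outside $[0,\lambda)$ with probability at most $1/M$. If neither happens, then $\psi(x+a_i)=\psi(x)+a_i'$. Hence we may take $\varphi=\varphi'\circ\psi$, where $\varphi'$ is an independent map for $a_2',\dots,a_r'$.\qed
\end{proof}

Next, we show how to recombine pieces. Number the points of a piece $1,\dots,q$, and put
\[
 \Gamma_i=g_1+\dots+g_{i-1},\qquad y_i=x_i-\Gamma_i .
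\]
Then \eqref{eq:gap} reads $y_1\le\dots\le y_q$.

\begin{lemma}\label{lem:recombine}
Let $\Pt$ be a finite partition of $\R$ into intervals, called cells, and let $1/\delta\in\mathbb{N}$. Let $\Omega$ consist of $N$ pieces of the same shape with $q$ points, each with $y$-values in at least two cells. We can replace each $\omega\in\Omega$ by new times $\omega^*$ such that the following holds.
\begin{enumerate}
\item[(a)] Each $\omega^*$ satisfies \eqref{eq:gap}, and $y_i(\omega^*)$ lies in the same cell as $y_i(\omega)$. For each~$i$, the multiset of $i$-th times is unchanged. The times of $\omega$ and $\omega^*$ lie in a common interval that is covered by the spans of the old pieces.
\end{enumerate}
Moreover, all but at most $3\delta N$ of the $\omega^*$ are \emph{good}. The good ones are cut into \emph{fragments}, each lying in a box, with the following properties.
\begin{enumerate}
\item[(b)] Each fragment has its $y$-values in one cell. It is taken from an old piece together with its times and the occupants of its inner groups.
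\item[(c)] The boxes satisfy the conditions of Join. Each group with ends $i<j$ in different fragments takes over the occupants of the corresponding group of an old piece, whose ride contains $[x_i^-,x_j^+]$. No old group is used twice in (b) and~(c).
\item[(d)] The endpoints $x_i^\pm$ are $i$-th times of old pieces whose $y_i$ lies in the same cell as $y_i(\omega^*)$. The number of distinct endpoints is at most a computable function of $q$, $\delta$, and~$|\Pt|$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Choosing two partitions.}
Let $L=3q/\delta$ and $\Pt_0=\Pt$. Given $\Pt_\nu$, put
\[
 \theta_\nu=\frac{\delta}{10\,q\,|\Pt_\nu|^qL^q}.
\]
Sort the $qN$ values $y_i(\omega)$, with multiplicities. Refine $\Pt_\nu$ to $\Pt_{\nu+1}$ by making every $\lceil\theta_\nu N\rceil$-th value a singleton cell. Then $|\Pt_{\nu+1}|\le|\Pt_\nu|+2q/\theta_\nu$, and each cell of $\Pt_{\nu+1}$ is a singleton or contains fewer than $\theta_\nu N$ of the values.

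A pair $y_i,y_{i+1}$ becomes separated in at most one refinement. Hence there is $\nu<q/\delta$ such that at most $\delta N$ pieces have a pair that is separated by $\Pt_{\nu+1}$ but not by~$\Pt_\nu$. If $\theta_\nu N<1$, then $N$ is at most a function of $q$, $\delta$, and~$|\Pt|$. In this case, we keep all pieces and cut them into single points with one-point boxes, and we are done.

Otherwise, let $w=\lceil\theta_\nu N\rceil\le2\theta_\nu N$. Leave the at most $\delta N$ exceptional pieces unchanged and declare them not good. Call the cells of $\Pt_\nu$ \emph{coarse} and those of $\Pt_{\nu+1}$ \emph{fine}. Divide the other pieces into at most $A=|\Pt_\nu|^q$ \emph{classes} according to the coarse cells of $y_1,\dots,y_q$. Cut each piece wherever the coarse cell changes. All pieces of a class are cut at the same gaps, into at least two fragments, and each fragment lies in a single fine cell.

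\emph{Exchanging fragments and passengers.}
Consider one class. For each~$a$, rank the $a$-th fragments by their fine cells, breaking ties arbitrarily. Let $r_a(\omega)$ be the rank of the $a$-th fragment of~$\omega$. Two fragments whose ranks differ by at least~$w$ lie in different fine cells or in the same singleton cell. Put $w_a=wL^{q-a}\ge w$.

The $a$-th fragment of $\omega^*$ is the one of rank $r_a(\omega)+2w_a$. For each of its points~$i$, let $[x_i^-,x_i^+]$ be the smallest interval containing the $i$-th times of all old pieces whose $y_i$ lies in the fine cell of this fragment.

Now consider a group whose ends $i<j$ lie in fragments $a<a'$. Divide the class into \emph{strips} of $w_a$ consecutive ranks~$r_a$, and sort each strip by~$r_{a'}$. Let $\omega'$ be the piece that comes $3w_{a'}$ places after $\omega$ in its strip. The group in $\omega^*$ takes over the occupants of the group in~$\omega'$. The map $\omega\mapsto\omega'$ is injective, and
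\[
 r_a(\omega')+w\le r_a(\omega)+2w_a,\qquad
 r_{a'}(\omega)+2w_{a'}+w\le r_{a'}(\omega').
\]
It follows that $x_i(\omega')\le x_i^-$ and $x_j^+\le x_j(\omega')$. Thus the old ride contains $[x_i^-,x_j^+]$, and in particular $x_j^+-x_i^-\le\Delta_\rho$. The gap conditions of Join hold because consecutive fragments lie in increasing coarse cells.

We call $\omega^*$ good if all the required fragments and pieces $\omega'$ exist. Then (b) and (c) hold, and so does (d), with at most $2q|\Pt_{\nu+1}|$ endpoints. The other members of the class receive the unused fragments arbitrarily. Any such combination satisfies~\eqref{eq:gap}. Finally, suppose that the class is cut at gap~$i$, and let $z$ separate the two coarse cells involved. Every old span in the class contains $z+\Gamma_i$, so the union of these spans is an interval. This proves~(a).

\emph{Counting.}
At most $2qAw_1$ pieces lack a fragment. A class of size $N'$ has at most $N'/w_a+1$ strips, in each of which at most $3w_{a'}\le3w_a/L$ pieces lack~$\omega'$. Over all classes and the at most $q$ groups, this affects at most $3qN/L+3qAw_1$ pieces. As $w_1\le2\theta_\nu NL^q=\delta N/(5qA)$, the total is at most $2\delta N$. Adding the exceptional pieces gives $3\delta N$.\qed
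\end{proof}

We now apply Lemma~\ref{lem:recombine} recursively along the folded time axis.

\begin{lemma}\label{lem:structure}
For some bounded $K$, there is a derivation with width at most~$K$, at most $(1+3\eps)k$ vehicles, and value at least $(1-O(\eps))\OPT$.
\end{lemma}
\begin{proof}
Start with the plan of Lemma~\ref{lem:tame}. Let $S$ be its number of seats and passengers, and let $k'=\lfloor(1+\eps)k\rfloor$. Apply Lemma~\ref{lem:fold} to the values of rigid gaps, with failure probability $\eps/Q$. Delete every trip that has a rigid gap~$i$ with $\varphi(x_i+g_i)\ne\varphi(x_i)$. The expected loss is at most $\eps S$, and we fix a map $\varphi$ that loses no more.

We modify the plan further while cutting its trips into smaller and smaller pieces. It stays $k'$-drivable, and the following two properties are maintained. Here $U_b$ is the union of the spans of all trips of unit~$b$.
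\begin{enumerate}
\item[(F)] Each gap $i$ inside a piece is either rigid with $\varphi(x_i+g_i)=\varphi(x_i)$, or soft with $x_{i+1}-x_i\ge(1+\eps)g_i$.
\item[(U)] The sets $U_b$ never grow. Thus every real number lies in boundedly many of them.
\end{enumerate}

We build the decomposition from the root. Each node is given by an interval $J\subseteq\R$ and has region $R=\varphi^{-1}(J)\cap\T$, which consists of at most $C$ runs. The root has $J=\R$. When a node is reached, it holds the following.
\begin{itemize}
\item Some pieces with all their times in~$R$. Each is a whole trip or is \emph{boxed}. A boxed piece lies in a given box with endpoints in~$R$, and its trip has a point outside~$R$.
\item The passengers in the inner groups of these pieces. Each is either \emph{free} and has $e_p,l_p\in R$, or has a \emph{down ticket}, whose interval has its endpoints in~$R$ and contains the passenger's ride.
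\item Some \emph{up tickets}. Each belongs to a passenger~$p$, seated anywhere, with $e_p,l_p\in R$. Its interval has its endpoints in~$R$ and is contained in $[e_p,l_p]$.
\end{itemize}
The subtree of the node will produce the tokens of the boxed pieces and the up tickets, and will consume the down tickets. The root holds all trips, and all passengers are free there. The \emph{marks of level} $q\ge1$ of a node are the endpoints of the boxes of its pieces with $q$ points. Its \emph{marks of level}~$0$ are the endpoints of its tickets.

\emph{Splitting the region.}
A node is a leaf if $\varphi$ is constant on~$R$, in which case $|R|\le C$. Otherwise, for each level that has marks, choose a median of the $\varphi$-values of these marks. If there are no marks, choose any value in $\varphi(R)$. Split $J$ into the chosen values and the remaining intervals. The parts with nonempty regions are the children. There are between $2$ and $2Q+3$ of them. A child that is not a leaf contains at most half of the node's marks of each level.

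Let $E$ be the set of endpoints of the intervals that make up the preimages of the parts. It has bounded size. If exactly one of two reals $x\le x'$ lies in the preimage of some part, then $[x,x']$ meets~$E$.

\emph{Handling the pieces.}
A piece is \emph{torn} if its times do not all lie in one child. We treat the torn pieces in sets of equal shape and equal box (or no box), one set after another. For such a set, let $\Pt$ consist of the singletons
\[
 \{z-\Gamma_i-j\eps g_i\}\qquad(z\in E,\ 1\le i<q,\ j=0,1,\dots,1/\eps)
\]
and the remaining open intervals. The singletons include $z-\Gamma_i$ for all $i\le q$. Therefore, the cell of $y_i$ determines the child containing~$x_i$.

We claim that $y_i$ and $y_{i+1}$ lie in different cells whenever $x_i$ and $x_{i+1}$ lie in different children. If the gap is rigid, then by (F) the numbers $x_i+g_i$ and $x_{i+1}$ lie in preimages of different parts. So $y_i<y_{i+1}$, and $[y_i,y_{i+1}]$ contains $z-\Gamma_{i+1}$ for some $z\in E$. If the gap is soft, take $z\in E\cap[x_i,x_{i+1}]$. Then $[y_i,y_{i+1}]$ meets $[z-\Gamma_{i+1},z-\Gamma_i]$ and has length at least $\eps g_i>0$, so it again contains a singleton cell. This proves the claim.

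Apply Lemma~\ref{lem:recombine} with $\delta=\eps/Q$, and put each $\omega^*$ in place of $\omega$ in its trip. By (a), it lies in the common box of the set, if there is one. It therefore satisfies all constraints linking it to other pieces, since these were certified by boxes in earlier Joins. The multisets of starts and ends are unchanged, and all trips satisfy~\eqref{eq:gap}. Hence deleting the trips whose $\omega^*$ is not good leaves a $k'$-drivable plan. Property (U) is preserved by (a), and (F) by~(b).

By the claim and (b), each fragment lies in one child. By (d), so do the endpoints of its box. We pass it to that child as a boxed piece. Its trip has a point outside the child, because $\omega^*$ is torn just as $\omega$ was. For this trip, we record a Join of the fragments at the node, followed by Finish if $\omega$ was a whole trip.

A piece that is not torn passes to its child. If it is boxed, we \emph{clip} the box: each interval is replaced by the smallest interval containing its intersection with the child's region. A one-part Join restores the old box.

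\emph{Handling the passengers.}
A passenger whose group now has its ends in different fragments is \emph{settled}, and uses the ticket $[x_i^-,x_j^+]$ required by the Join. By (c), this interval lies in the passenger's previous ride. If the passenger has a down ticket, we shrink it accordingly. If the passenger was free, we \emph{issue} this ticket. All other down tickets are clipped and passed on with their pieces.

A free passenger stays free if $e_p$ and $l_p$ lie in the child that receives the piece. For every remaining free passenger, with ride $[u,v]$, some $z\in E$ lies in $[e_p,u]$ or in $[v,l_p]$. Divide these passengers into boundedly many sets according to their type, the point~$z$, and which of the two cases applies.

Consider a set of $N$ passengers with $v\le z\le l_p$; the other case is symmetric. Number their seats so that the rides begin at $u_0\le\dots\le u_{N-1}$. Let $l$ be the smallest $l_p$ in the set, and let $w=\lfloor\eps N\rfloor$. Drop the last $w$ passengers and move the passenger in seat~$i$ to seat $i+w$. Issue this passenger the ticket $[u_j,l]$, where $j$ is the multiple of $w+1$ in $[i,i+w]$. This interval lies in the passenger's window and contains the new ride. At most $1/\eps$ different tickets arise. Each ticket is clipped and passed on as a down ticket to the child holding the new seat.

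It remains to supply the issued tickets and the node's up tickets. Each of them lies in the window of its passenger~$p$. If the node owns~$p$, the ticket is produced by a Request. Otherwise, $e_p$ and $l_p$ lie in one child. We enlarge the interval minimally so that its endpoints lie in that child, and give it to the child as an up ticket. It still lies in $[e_p,l_p]$. All changes of tickets are recorded as Shrink rules at the node.

\emph{Leaves and the derivation.}
At a leaf, we cut all pieces into single points and record the corresponding Point, Join, and Finish rules. All passengers held by the leaf are settled, with their rides as tickets. All issued tickets and up tickets are produced by Requests.

When all nodes have been processed, we keep only the rules recorded for surviving trips and passengers. A Join stays with its trip, since later replacements respect shapes and boxes. A chain of tickets stays with its passenger, since a passenger with a down ticket keeps the same ride until being settled. We add Blank rules for empty seats at the nodes of their Joins. We take the Steps from Lemma~\ref{lem:convoy}, applied to the final plan. The result is a derivation with at most $(1+\eps)k'\le(1+3\eps)k$ vehicles, whose value is the number of surviving passengers.

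\emph{Width.}
Consider a piece that is torn, is boxed, or is held by a leaf. The span of its trip contains, respectively, a point of~$E$, an endpoint of one of the intervals of $\varphi^{-1}(J)$, or one of the at most $C$ times of the leaf. By (U), these pieces have boundedly many units at each node, and hence boundedly many shapes.

We bound the number of marks of level~$q$ by downward induction on~$q$, simultaneously for all nodes. There are no marks of level $Q$ or higher. Suppose that all levels above $q$ are bounded. Then each node has boundedly many sets of torn pieces with more than $q$ points. For $q\ge1$, only these sets create fragments with $q$ points, so by (d) they create at most a bounded number $B_q$ of new marks of level~$q$. For $q=0$, the issued tickets likewise have a bounded number $B_0$ of endpoints.

Clipping or enlarging an interval either keeps an endpoint or moves it to one of the at most $2C$ ends of the child's runs. So if a node has $m$ marks of level~$q$, then a child that is not a leaf has at most $m/2+2C+B_q$. A leaf has at most~$C$, and the root has none. Hence every node has at most $4C+2B_q$ marks of level~$q$.

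Apart from Requests and Steps, the rules at a node involve only boundedly many shapes and times, so boundedly many of them are distinct. A leaf has at most $C$ Steps. The net production of a subtree consists of the tokens for the boxed pieces and tickets held by its root, and of state tokens at the ends of its runs. All multiplicities are $O(n)$, as the plan has at most $n$ seats and $4n$ points. Thus the width is bounded.

\emph{Loss.}
Applying Lemma~\ref{lem:recombine} to $N$ pieces of unit~$b$ deletes at most $3\delta N$ trips, and so at most $3\eps Nb$ seats. Each remaining seat takes over the content of a distinct old seat, so at most $3\eps Nb$ passengers are lost. Meanwhile, the sum over all current pieces of their unit times their number of gaps decreases by at least $Nb$. This sum is initially at most $4S$, because each group has four points. Hence all recombinations together lose at most $12\eps S$ passengers. Each passenger takes part in at most one shift of seats, being no longer free afterwards. These shifts lose at most $\eps S$ passengers. Including the folding, the loss is at most $14\eps S$.\qed
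\end{proof}

Combining the lemmas yields our main result.

\begin{theorem}\label{thm:main}
For every fixed number of stops and every fixed $\eps>0$, there is a deterministic polynomial-time algorithm that, given a \lidarp{} instance whose distances obey the triangle inequality, computes a solution serving at least $(1-\eps)\OPT$ requests.
\end{theorem}
\begin{proof}
Compute $\T$, and apply Lemma~\ref{lem:dp} with $k'=\lfloor(1+3\eps)k\rfloor$ and the bound $K$ of Lemma~\ref{lem:structure}. By Lemma~\ref{lem:sound}, we obtain at most $k'$ tours that serve at least $(1-O(\eps))\OPT$ requests. Keeping the $k$ tours with the most passengers retains at least a $1/(1+3\eps)$-fraction of them. The theorem follows by rescaling~$\eps$.\qed
\end{proof}

The line was needed only for Lemmas~\ref{lem:normal} and~\ref{lem:tame}. For fixed capacity, we can do without it.

\begin{corollary}\label{cor:darp}
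For every fixed number of stops and every fixed capacity, the \darp{} as defined in Section~\ref{sec:problem} has a PTAS.
\end{corollary}
\begin{proof}
Let positions be stops, allow the blocks of a shape to visit the stops in any order, and let bounds also depend on~$c$. In each optimal tour, mark every $(c/\eps)$-th pick-up, and delete the at most $c$ passengers on board directly after it. This loses at most $\eps\OPT$ passengers and cuts the tours into trips of unit~$1$ with at most $c/\eps$ passengers each. This replaces Lemma~\ref{lem:normal}. As only one unit occurs, Lemma~\ref{lem:tame} requires only Step~3 of its proof, without the bound on durations. All other arguments are unchanged.\qed
\end{proof}

\section{Hardness Results}\label{sec:hard}
We now show that Theorem~\ref{thm:main} needs both the error~$\eps$ and the bound on the number of stops, unless $\mathsf{P}=\mathsf{NP}$. The first fact follows directly from a theorem of Elffers and de Weerdt~\cite{edw}: it is \NP-complete to decide whether jobs of lengths $2$ and~$3$ with integer release times and deadlines can be scheduled on one machine without preemption.

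\begin{theorem}\label{thm:three}
The \lidarp{} is \NP-hard for $h=3$ and $k=c=1$, even without shortcuts, service promise, service time, and turn time.
\end{theorem}
\begin{proof}
Place the stops at coordinates $0$, $2$, and~$3$. For a job of length $a$ with release time $r\ge0$ and deadline~$d$, create a request from $0$ to~$a$ with window $[2r,2d-a]$. It can be picked up at time~$u$ if and only if $r\le u/2\le d-a$, and the next pick-up is possible from time $u+2a$ on. Thus all requests can be served if and only if all jobs can be scheduled, with start times $u/2$.\qed
\end{proof}

For the second fact, we reduce from \textsc{Max-Cut}, which is \NP-hard to approximate within any constant ratio above $16/17$~\cite{hastad}.

\begin{theorem}\label{thm:apx}
If $h$ and $c$ are part of the input, the \lidarp{} is \NP-hard to approximate within any constant ratio above $50/51$, even for $k=1$ and without shortcuts, service promise, and service time.
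\end{theorem}
\begin{proof}
Take a graph with vertices $1,\dots,N$ and $m$ edges. Use stops $0,\dots,2N+1$ with unit spacing, and let $M=3N+3$, $\ttn=M+1$, and $c=4m$. For each edge $\{u,v\}$ with $u<v$, create two requests $([2u-1,2v],[3u+1,3v+1])$, one request $([0,2u],[0,3u+1])$, and one request $([2v-1,2N+1],[3v+1,M])$. The vehicle has no time to turn.

Given a vertex set~$Y$, let the vehicle leave stop $2v-1$ at time $3v+1$ if $v\in Y$, and at time $3v$ otherwise. It can then make all pick-ups at stop $2v-1$ if $v\in Y$, and all drop-offs at stop $2v$ if $v\notin Y$. For the edge $\{u,v\}$, it serves
\[
 2\,[u\in Y]\,[v\notin Y]+[u\notin Y]+[v\in Y]
\]
requests. This is $2$ if the edge is cut and $1$ otherwise.

Conversely, given a tour, let $Y$ contain every $v$ with a pick-up at stop $2v-1$. No drop-off at stop $2v$ is possible for $v\in Y$, so the same expression is an upper bound. Hence $\OPT$ is $m$ plus the size of a maximum cut. As that size is at least $m/2$, a $(1-\eps)$-approximation for the \lidarp{} yields a $(1-3\eps)$-approximation for \textsc{Max-Cut}.\qed
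\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that the \lidarp{} has a PTAS for every fixed number of stops, regardless of fleet size, capacity, and horizon, and that the same holds for the \darp{} with fixed capacity. Exact optimization is \NP-hard for three stops, and close approximation is \NP-hard for an unbounded number of stops.

It remains open whether a running time of $f(h,\eps)$ times a fixed polynomial is possible, and whether Corollary~\ref{cor:darp} holds for unbounded capacity. Our proof exchanges passengers of the same type and may add turns. Individual revenues, and limits on the number of turns as motivated by~\cite{lrs}, therefore call for further ideas.

\appendix
\section*{Appendix}
\subsection*{Completion of Proofs for \emph{Simplifying Solutions}}

\begin{proof}[of Lemma~\ref{lem:normal}]
Let $D=h+4h^2/\eps$, $m_0=4D^2/\eps^2$, and $Q=4m_0$. We treat each nonempty subtour of an optimal solution separately. Let $m$ be its number of passengers. If $m\le m_0$, the subtour is a trip of unit~$1$, in which each waypoint is a block whose two points have the same time.

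Otherwise, let $w=\lfloor\eps m/h^2\rfloor\ge\eps m/(2h^2)$. Cut the $2m$ waypoints into at most $h+2m/w\le D$ \emph{chunks}, each consisting of at most $w$ consecutive waypoints at one stop.

By directionality, all pick-ups of a type precede all drop-offs of that type. Number both in the order in which they occur. A passenger who used the $i$-th pick-up and the $j$-th drop-off of the type now uses pick-up $i+w$ and drop-off $j-w$. If one of these does not exist, the passenger is deleted. This loses at most $2wh^2\le2\eps m$ passengers. The new pick-up lies in a later chunk than the old one, and the new drop-off in an earlier chunk than the old one. Hence all timestamps of both new chunks lie within the passenger's old ride.

Let $b$ be the largest power of two with $b\le\eps m/(2D^2)$. Then $b>\eps m/(4D^2)>1/\eps$. Passengers with the same pair of new chunks have the same type. Divide them into sets of exactly $(1+\eps)b$ passengers and delete the remainder. This loses at most $2bD^2\le\eps m$ passengers.

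Remove all unused waypoints. The load of a type is the number of its pick-ups so far or, later, the number of its drop-offs still to come. So no load increases. Within each chunk, redistribute the remaining timestamps so that each set receives consecutive ones, with all alighting sets before all boarding sets. The load then first falls and then rises within the chunk, so it stays at most~$c$.

Each set now defines two blocks, delimited by its first and last timestamps in the two chunks. They last at least $((1+\eps)b-1)\tsv$ and lie within the old ride of every member. Thus windows and ride time limits hold. Deleting $\eps b$ passengers from each set yields a padded trip of unit~$b$ with at most $m/b\le m_0$ groups. In total, at most $4\eps m$ passengers are lost. The trip uses only positions and timestamps of the subtour, so the plan is $k$-drivable.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:tame}]
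Start with the plan of Lemma~\ref{lem:normal}, with its trips assigned to $k$ vehicles. The \emph{pattern} $\pi$ of a trip is its set of stops together with its direction. There are at most $2^{h+1}$ patterns. Let
\[
 \Lambda_\pi=\tsv+\ttn+\max_{i,j\in\pi}t_{i,j}.
\]
Between positions at stops of~$\pi$, we have $\gamma\le2\Lambda_\pi$. Two trips of pattern~$\pi$ on the same vehicle start at least $\Lambda_\pi$ apart, since the vehicle has to serve a passenger, visit all stops of~$\pi$, turn, and return. We first apply Steps~1 and~2 as long as possible.

\emph{Step 1: long blocks.}
Suppose that a trip has $b\tsv>\Lambda_\pi/\eps^2$. Then $b>1$ and $\tsv>0$, and each block lasts at least $b\tsv$. We replace each block by shuttle trips for about half of its group.

Let $\Lambda\le\Lambda_\pi$ belong to the pattern formed by the origin and destination of the group. Let $b'$ be the least power of two with $b'\tsv\ge\Lambda/\eps$. Then $b'\tsv<2\Lambda/\eps$ and $1/\eps\le b'<2\eps b$. Driving to the origin and making a padded trip with a single group of unit~$b'$, without waiting, takes at most
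\[
 2(1+\eps)b'\tsv+4\Lambda\le2(1+3\eps)b'\tsv .
\]
Reserving time $2\Lambda$ for the return to the position of the block, we can make
\[
 \left\lfloor\frac{b\tsv-2\Lambda}{2(1+3\eps)b'\tsv}\right\rfloor
\]
such trips during the block. They carry between $(1-O(\eps))b/2$ and $b/2$ passengers. The two blocks of a group serve disjoint sets of its passengers. The new rides lie within the old ride, so windows and ride time limits hold.

\emph{Step 2: long waits.}
Suppose that Step~1 does not apply to a trip. Then each gap, including padding, is at most $G=2\Lambda_\pi/\eps^2$. Suppose further that $x_{i+1}-x_i>QG$ for some~$i$, and take the first such~$i$. Call a group \emph{early} if its boarding begins at point~$i$ or before.

Keep the times up to point~$i$, and perform the remaining points of the early groups right afterwards, with padding but without waiting. This takes at most $(Q-1)G$ and only shrinks rides. The other groups, if any, keep their times and form a second trip, which the vehicle reaches in time. No passenger is lost.

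Neither step applies to a trip created in Step~1. Step~2 creates either two trips with fewer groups, or one trip to which neither step applies. Hence the process terminates, and each passenger takes part in Step~1 at most once. The total loss is an $O(\eps)$-fraction. Afterwards, each trip of pattern~$\pi$ lasts at most $W\Lambda_\pi$, where $W=2Q^2/\eps^2$.

\emph{Step 3: choosing the times.}
Fix the shapes, the occupants, and the order of the trips on each vehicle. There are at most $4n$ times. They are subject to the time windows and to difference constraints, namely \eqref{eq:gap}, \eqref{eq:ride}, padding, the drives between trips, and the bound $W\Lambda_\pi$ on durations. The constant in each difference constraint is an integer combination of $\tsv$, $\ttn$, the $t_{i,j}$, and the finite~$\Delta_\rho$, with coefficients of absolute value at most $2n+W$.

Replace the times by the least solution of this feasible system. It is given by longest simple paths in the constraint graph, each starting from a lower bound~$e_p$. So each time is some $e_p$ plus a combination as above with coefficients of absolute value at most $4n(2n+W)$. Let $\T$ consist of all such numbers and all finite~$l_p$. As there are $O(h^2)$ generators, $\T$ can be computed in polynomial time.

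\emph{Step 4: balancing the units.}
For each pattern $\pi$ and integer~$j$, consider the trips of pattern~$\pi$ that start in $[j\Lambda_\pi,(j+1)\Lambda_\pi)$. There are at most~$k$. Let $B$ be the sum of their units, so they carry at least $B$ passengers. Delete those with unit less than $\eps B/(Qk)$. This loses at most $\eps B$ passengers.

Let $\eta=\eps/(2^{h+1}(W+3))$, and let $b^*$ be the least power of two that is at least $\max\{1/\eps,B/(\eta k)\}$. Replace each of the considered trips that has unit $b>b^*$ by $b/b^*$ copies of unit~$b^*$ with the same times, and distribute its passengers among them. The copies are padded. One copy stays with its vehicle. Altogether, the other copies number at most $B/b^*\le\eta k$.

We assign them to $\lfloor\eta k\rfloor$ spare vehicles reserved for the pattern~$\pi$ and the residue of $j$ modulo $W+3$. Such a vehicle is back at its starting position by time $(j+W+3)\Lambda_\pi$, when it may next be needed. In total, we use at most $\eps k$ spare vehicles.

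For each $\pi$ and~$j$, the remaining units are powers of two between $\eps B/(Qk)$ and $b^*\le\max\{1/\eps,2B/(\eta k)\}$. So there are boundedly many. A trip of pattern~$\pi$ whose span contains a given time belongs to one of at most $W+1$ values of~$j$. This proves the lemma.\qed
\end{proof}

\end{document}
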